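\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Long-Term Constraints in Markets of Learners:\\ Optimal Regret and a Sharp Capacity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study repeated auctions in which \emph{every} advertiser is a learner with long-term constraints on the impressions it wins, such as demographic quotas. Competing bids are then not stochastic, and no advertiser has a strategy that is feasible whatever the others do. We assume only that the supply can meet all the constraints together. For second-price auctions, we give an uncoupled algorithm under which all advertisers have $\tilde O(T^{2/3})$ violation and $\tilde O(T^{2/3})$ regret against the best feasible strategy in hindsight. This rate is optimal, even for three advertisers who coordinate. Learning against learners is therefore strictly harder than learning against stochastic bids, and strictly easier than learning against an adversary. For first-price auctions, we find a sharp threshold. Sublinear regret and violation are attainable whenever the constraints can be met strictly with a $1-1/e$ fraction of the supply. For every larger fraction, there is a market in which no algorithms attain them.
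\end{abstract}

\section{Introduction}

We consider $n$ advertisers who bid in $T$ auctions. Each of them maximizes its utility subject to \emph{long-term constraints} on what it buys. For example, an advertiser may have to reach a prescribed number of users in each demographic group.

Mannor et al.~\cite{mty} showed that, against an adversary, a learner cannot both satisfy long-term constraints and match the best fixed strategy that satisfies them. Castiglioni et al.~\cite{ccmrg} gave a single algorithm with $\tilde O(T^{1/2})$ regret and violation under stochastic inputs, and with a $\rho/(1+\rho)$ fraction of the optimal reward under adversarial ones. The latter guarantee needs a strategy that satisfies the constraints by a margin $\rho$ in every round. They proposed to apply this framework to fairness constraints in second- and first-price auctions. They left open how a strictly feasible strategy could be justified there, and suggested a buyout option.

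The difficulty appears as soon as two advertisers have such constraints. They cannot both hold a guaranteed way of winning the same impression, so the adversarial guarantee does not apply. Each of them reacts to the other, so the stochastic guarantee does not apply either. This leaves a basic question: \emph{when, and how fast, can all the learners in a market meet their constraints with no regret?}

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
& \textbf{Competitors} & \textbf{Auction} & \textbf{Feasibility} & \textbf{Regret and violation}\\
\midrule
\cite{ccmrg} & stochastic & either & individual margin & $\tilde O(T^{1/2})$\\
\cite{ccmrg} & adversarial & either & individual, every round & only $\frac{\rho}{1+\rho}\OPT$\\
\midrule
Thms.~\ref{thm:upper}, \ref{thm:lower} & learners & second-price & load $1$ & $\tilde\Theta(T^{2/3})$\\
Thm.~\ref{thm:impossible} & learners & first-price & load $>1-1/e$ & $\Omega(T)$\\
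Thm.~\ref{thm:possible} & learners & first-price & load $1-1/e$ & $\tilde O(T^{2/3})$, coordinated\\
\bottomrule
\end{tabular}
\caption{Worst-case guarantees against the best feasible strategy mixture in hindsight. The load is a fraction of the supply that suffices to meet all the constraints strictly (Definition~\ref{def:load}).}
\end{table}

\subsection{Original contributions}

We replace individual strict feasibility with a condition on the market, and we keep the baseline of~\cite{ccmrg,mty} unchanged.

For second-price auctions, we determine the optimal rate. Our algorithm gives every advertiser $\tilde O(T^{2/3})$ regret and violation, and it loses only $\tilde O(T^{2/3})$ welfare. An advertiser needs to observe only its own signals and whether it won. No monotonicity, smoothness or uniqueness of equilibrium is assumed. We prove a matching $\Omega(T^{2/3})$ lower bound for all algorithms, including those that share every past observation. To our knowledge, this is the first tight regret rate for self-play in auctions with long-term constraints.

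For first-price auctions, joint feasibility is not enough. If the constraints may require more than a $1-1/e$ fraction of the supply, some advertiser can be forced to have linear regret or linear violation, even when the market is known. At load $1-1/e$, the rate $\tilde O(T^{2/3})$ is attainable again. The threshold rises to $1$ when each advertiser's categories are disjoint and observed.

These first-price upper bounds are information-theoretic: the advertisers pool their data and solve a finite game. Without coordination, we prove that black-box primal-dual learners have $\tilde O(T^{1/2})$ violation below the same threshold. We do not prove that their regret is sublinear.

\section{Related works}

\paragraph{A single learner.}
The framework of~\cite{ccmrg} has been extended to unknown margins~\cite{bcc,cck} and to online resource allocation~\cite{cscm}. Slater's condition can be dropped for stochastic constraints~\cite{yll}. Distributional goals in advertising are studied in~\cite{blm,ccks,ggmy}. These works do not bound the regret, against our baseline, of several learners who compete with each other.

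\paragraph{Many learners.}
Most of this literature concerns constraints on \emph{payments}. Balseiro and Gur~\cite{bg} prove convergence of budget pacing under a strong monotonicity assumption. Without it, Gaitonde et al.~\cite{gllls} and Lucier et al.~\cite{lpsz} bound the liquid welfare. Yang et al.~\cite{ykk} give an impossibility result for individual regret when all bidders run pacing algorithms under budget or ROI constraints. In general games with coupled constraints, finding an outcome with no regret is PPAD-hard~\cite{bccf}. We show that constraints on \emph{allocations} behave differently. The closest algorithm to ours is PACE~\cite{gpk}, in which the buyers of a Fisher market jointly run dual averaging on a strongly convex objective. Our objective can be flat, and this is what changes the rate.

\paragraph{Techniques.}
Our algorithm combines regularized dual averaging~\cite{xiao} with the proximal point method~\cite{rock}. Doubling the regularization in order to reach a nearly stationary point is an idea of Allen-Zhu~\cite{az}, extended to nonsmooth functions in~\cite{dd}. The constant $1-1/e$ is the price of anarchy of first-price auctions with correlated values. We use the deviation of Syrgkanis and Tardos~\cite{st}, and our hard market symmetrizes and perturbs the tight example of~\cite{syr}; see also~\cite{jl}. Those examples fix the values. Ours must defeat every choice of multipliers and every correlation across rounds. The drift argument of Section~\ref{sec:uncoupled} comes from max-weight scheduling~\cite{te}, and Gaitonde and Tardos~\cite{gt} ask an analogous capacity question for learning queues.

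\section{Preliminaries}

In each round $t\in[T]$, an impression of type $\theta_t=(\beta_t,(v_{t,i},w_{t,i})_{i\in[n]})$ is drawn independently from an unknown distribution with finite support. Here $\beta_t\in[0,1]$ is a reserve price or the highest outside bid. Advertiser $i$ observes only its \emph{signal}, which consists of a value $v_{t,i}\in[0,1]$ and weights $w_{t,i}\in[-1,1]^{m_i}$. Signals may be correlated. We let $M=\sum_i m_i\ge1$, and $\|\cdot\|$ is the Euclidean norm.

Each advertiser bids $b_{t,i}\ge0$. An advertiser with signal $(0,0)$ is not targeting the impression and does not take part; its bid is $0$. The highest bid wins if it exceeds $\beta_t$, with ties broken by index. Let $p_{t,i}=\max\{\beta_t,\max_{j\ne i}b_{t,j}\}$, and let $x_{t,i}(b)\in\{0,1\}$ indicate whether $i$ would win by bidding $b$. The reward is
\[
f_{t,i}(b)=(v_{t,i}-p_{t,i})\,x_{t,i}(b)\ \text{ (second-price)},\qquad
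f_{t,i}(b)=(v_{t,i}-b)\,x_{t,i}(b)\ \text{ (first-price)}.
\]
Given targets $q_i\in[-1,1]^{m_i}$, the constraint function is $g_{t,i}(b)=q_i-w_{t,i}x_{t,i}(b)$. We omit the argument for the bid actually submitted, and we omit $i$ to stack the advertisers. Thus $g_t\in\R^M$ and $\|g_t\|\le G:=2\sqrt M$.

\subsection{Baseline and feasibility}

A \emph{policy} maps signals to bids. As in~\cite{ccmrg}, the baseline $\OPT_i$ is the supremum of $\sum_t f_{t,i}(\xi)$ over finite mixtures $\xi$ of policies with $\sum_t g_{t,i}(\xi)\le0$. It is evaluated on the realized impressions and competing bids. We define
\[
R_i^T=\OPT_i-\sum_t f_{t,i},\qquad V_i^T=\max_{k\in[m_i]}\sum_t g_{t,i,k},\qquad \Err^T=\max_i\max\{R_i^T,V_i^T\}.
\]
The impossibility of~\cite{mty} applies in this model. Take $v=0$, $w=1$, $q=1/2$, and price $1/2$ during the first half of the rounds. An adversary then moves the price to $1$ if the learner has bought fewer than $T/4$ impressions, and to $0$ otherwise. Either way, $\Err^T=\Omega(T)$.

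For $\lambda_i\ge0$, the \emph{Lagrangian utility} is $u^{\lambda}_{t,i}(b)=f_{t,i}(b)+\ip{\lambda_i}{w_{t,i}}x_{t,i}(b)$. Since $f_{t,i}-\ip{\lambda_i}{g_{t,i}}=u^\lambda_{t,i}-\ip{\lambda_i}{q_i}$, weak duality gives
\begin{equation}\label{eq:weak}
R_i^T\le\sup_{\text{policies }\pi}\sum_t\big(u^\lambda_{t,i}(\pi)-u^\lambda_{t,i}(b_{t,i})\big)-\Big\langle\lambda_i,\sum_t g_{t,i}\Big\rangle .
\end{equation}

\begin{definition}\label{def:load}
Let $\kappa,\rho\in(0,1]$. A market is \emph{$(\kappa,\rho)$-feasible} if there is a fractional allocation $y(\theta)\in\R^n_{\ge0}$ such that $\sum_i y_i(\theta)\le\kappa$ for every type $\theta$, and $\E[w_{i,k}\,y_i(\theta)]\ge q_{i,k}+\rho$ for all $i,k$. We call $\kappa$ the \emph{load}.
\end{definition}

\subsection{Uncoupled and coordinated algorithms}

Algorithms are \emph{uncoupled} if each advertiser uses only $T$, its own targets, its own signals and its own outcomes. They are \emph{coordinated} if, before each round, the policies of all the advertisers are chosen jointly, as a randomized function of all the targets and past types. Uncoupled algorithms are a special case of coordinated ones, and our lower bounds hold for the larger class.

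\section{An uncoupled pacing algorithm}

Inequality~\eqref{eq:weak} uses a \emph{single} multiplier for the whole horizon. This reflects an actual obstacle. If the multipliers drift, then so do the prices, and the baseline gains by buying only when they are low. The multipliers must therefore settle early, and still keep moving enough to share out the impressions on which advertisers tie.

\begin{algorithm}[h]
\caption{\textsc{Anchored Pacing}$(T,q_i)$, run by advertiser $i$}\label{alg:main}
\begin{algorithmic}[1]
\State $S\gets\lceil\frac13\log_2T\rceil$, \ $\tau\gets4^S$, \ $\lambda_i\gets0$
\For{stages $s=0,\dots,S$} \Comment{$\tau$ rounds if $s<S$; all remaining rounds if $s=S$}
\State $a_{s,i}\gets\lambda_i$, \ $\gamma_s\gets2^{S-s}$
\For{each round $t$ of the stage}
\State Bid $[v_{t,i}+\ip{\lambda_i}{w_{t,i}}]^+$ and observe $x_{t,i}$
\State $\lambda_i\gets[a_{s,i}+\gamma_s\bar g_i]^+$, where $\bar g_i$ is the average of $g_{\cdot,i}$ over the stage so far
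\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm description.}
In Algorithm~\ref{alg:main}, the multiplier is an \emph{anchor} $a_{s,i}$ plus a \emph{gain} $\gamma_s$ times the average deficit in the current stage. After each stage, the anchor moves to the current multiplier and the gain is halved. Since $T^{2/3}\le\tau\le4T^{2/3}$, the last stage covers almost all the rounds. We assume $T\ge2^{18}$, which ensures $S\tau\le T/2$.

\section{Analysis with second-price payments}\label{sec:second}

Suppose that the market is $(1,\rho)$-feasible and that all the advertisers run Algorithm~\ref{alg:main}. Let $\lambda_t$ be the multipliers used in round $t$, and let $\bar\lambda$ be those computed after round $T$. Consider the convex function
\[
D(\lambda)=\E\Big[\max\big\{\beta,\ \max_i\,(v_i+\ip{\lambda_i}{w_i})\big\}\Big]-\ip{\lambda}{q},\qquad\lambda\in\R^M_{\ge0}.
\]
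The auction selects a maximizer of the inner expression, so $-g_t$ is an unbiased subgradient of $D$ at $\lambda_t$. We have $D(0)\le1$, and Definition~\ref{def:load} gives $D(\lambda)\ge\rho\|\lambda\|_1$. Hence $D$ has a minimizer $\lambda^*$, and $\|\lambda^*\|\le1/\rho$.

Let $\prox_\gamma(a)$ minimize $D(\lambda)+\|\lambda-a\|^2/(2\gamma)$ over $\R^M_{\ge0}$, and put $z_s=\prox_{\gamma_s}(a_s)$. For $\delta\in(0,1)$, let
\[
\Gamma=G\sqrt{4+6\ln(T/\delta)},\qquad K=1/\rho+2(S+1)\Gamma=\tilde O(1/\rho+\sqrt M).
\]
First, we show that in each stage the advertisers jointly compute one proximal step. All proofs are in Appendix~\ref{app}.

\begin{lemma}\label{lem:stage}
With probability at least $1-\delta$, for every stage $s$ and every $r\ge1$, the multipliers computed after $r$ rounds of stage $s$ are within $\gamma_s\Gamma/\sqrt r$ of $z_s$.
\end{lemma}

Next, we show that the errors of the stages only add up. As a result, the last anchor hardly needs to move.

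\begin{lemma}\label{lem:settle}
On the event of Lemma~\ref{lem:stage}, we have $\|\bar\lambda\|\le2K$, $\|\bar\lambda-a_S\|\le K/\sqrt\tau$, and $\sum_t\|\lambda_t-\bar\lambda\|=O(KS\tau)$.
\end{lemma}

We can now state the first main result. The \emph{welfare} of allocations $(y_t)_t$ is $\sum_{t,i}(v_{t,i}-\beta_t)y_{t,i}$.

\begin{theorem}\label{thm:upper}
In a $(1,\rho)$-feasible second-price market where all the advertisers run Algorithm~\ref{alg:main}, with probability at least $1-\delta$ every advertiser has
\[
R_i^T\le O(K^2T^{2/3})\qquad\text{and}\qquad V_i^T\le O(KT^{2/3}).
\]
Moreover, no sequence of fractional allocations meeting all the constraints exceeds the realized welfare by more than $O(K^2T^{2/3})$. The hidden constants are absolute.
\end{theorem}

\begin{remark}[No margin is needed]\label{rem:margin}
The proof uses $\rho$ only to bound $\|\lambda^*\|$. If Definition~\ref{def:load} holds with $\kappa=1$ and $\rho=0$, then $D$ is polyhedral and nonnegative, so it still has a minimizer. The theorem then holds with $\|\lambda^*\|$ in place of $1/\rho$.
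\end{remark}

The exponent cannot be improved. Intuitively, suppose that the cheap supply differs from the total demand by $\pm\varepsilon$. The sign decides whether the market price should be low or high, and learning it takes $1/\varepsilon^2$ rounds. Ignoring the sign costs $\varepsilon T$. If the advertisers react to it, then a constant is lost in each round played at the wrong price. Formally:

\begin{theorem}\label{thm:lower}
There is $c>0$ with the following property. For every large $T$, there are two $(1,1/4)$-feasible second-price markets, with three advertisers and one constraint each, such that every coordinated algorithm has $\Err^T>cT^{2/3}$ with probability at least $1/4$ in one of them.
\end{theorem}

\section{Analysis with first-price payments}\label{sec:first}

Under first-price payments, an advertiser with no regret must shade its bids, so impressions may go to advertisers who need them less. One might hope that suitable multipliers, or coordination, could correct this. The next result shows that they cannot.

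\begin{theorem}\label{thm:impossible}
For every $\kappa\in(1-1/e,1]$, there are $\rho,\varepsilon>0$ and a $(\kappa,\rho)$-feasible first-price market, with one constraint per advertiser, in which every coordinated algorithm with bids at most $2^T$ has $\Err^T>\varepsilon T$ with probability $1-o(1)$. This holds even if the market is known.
\end{theorem}

The constant $1-1/e$ is exact. We say that categories are \emph{disjoint} if every $w_{t,i}$ is either zero or a standard basis vector. Different advertisers may still segment the users in different ways.

\begin{theorem}\label{thm:possible}
There is a coordinated algorithm such that $\Err^T\le\tilde O(T^{2/3})$, with probability at least $1-1/T$, in every first-price market that
\begin{itemize}
\item[(i)] is $(1-1/e,\rho)$-feasible, or
\item[(ii)] is $(1,\rho)$-feasible and has disjoint categories.
\end{itemize}
The hidden constants depend on the market, and the algorithm does not.
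\end{theorem}

\section{How to meet the constraints without coordination}\label{sec:uncoupled}

Below the threshold, the constraints can also be met in first-price auctions by independent primal-dual learners. Fix an integer $J$ and a number $\mathcal E\ge\sqrt T$. Advertiser $i$ starts from $\lambda_{1,i}=0$ and sets
\[
\tilde v_{t,i}=[v_{t,i}+\ip{\lambda_{t,i}}{w_{t,i}}]^+,\qquad \lambda_{t+1,i}=[\lambda_{t,i}+g_{t,i}/\mathcal E]^+.
\]
Its bid in $[0,\tilde v_{t,i}]$ is chosen by any regret minimizer for the utilities $u_{t,i}(b)=(\tilde v_{t,i}-b)x_{t,i}(b)$. We only ask that it compete with constant shading on every interval.

\begin{condition}\label{cond:rm}
For all $i$, all $t_1\le t_2$ and all $z\in\{0,1/J,\dots,1\}$,
\[
\sum_{t=t_1}^{t_2}\big(u_{t,i}(z\tilde v_{t,i})-u_{t,i}(b_{t,i})\big)\le\mathcal E\Big(1+\max_{t\le t_2}\|\lambda_{t,i}\|_1\Big).
\]
\end{condition}

This is the weak adaptivity used in~\cite{bcc,cck}. Under bandit feedback, it holds with high probability and $\mathcal E=\tilde O(\sqrt T)$ for \textsc{Exp3-SIX}~\cite{neu}, run on any fixed finite set of bidding rules that contains the shading rules, and restarted whenever the range of the utilities doubles.

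\begin{theorem}\label{thm:blackbox}
Consider a $(1-1/e-1/J,\rho)$-feasible first-price market, and let $T\ge4M^2$. Outside an event of probability $\delta$, Condition~\ref{cond:rm} implies $V_i^T\le\tilde O\big((1/\rho+n\sqrt M)\,\mathcal E\big)$ for every $i$.
\end{theorem}

\section{Applications to fairness constraints}

The distributional constraints of~\cite{ccmrg} correspond to $w_{t,i}=e_t$ and $q_i=\hat e$, where $e_t$ lists the categories of the user and $\hat e$ is the target. A constraint on the \emph{share} of category $k$ among the impressions won corresponds to $w_{t,i,k}=e_{t,k}-\hat e_k$ and $q_{i,k}=0$.

\paragraph{Second-price markets need no buyout option.}
Joint feasibility is necessary for sublinear violation under any mechanism. By Theorem~\ref{thm:upper} and Remark~\ref{rem:margin}, it is also sufficient, for both violation and regret, as long as bids are not capped.

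\paragraph{The cost of first-price payments.}
Moving from second- to first-price payments reduces the load that a platform can always support from $1$ to $1-1/e$. The weights in Theorem~\ref{thm:impossible} can be read as the probability that a user belongs to an advertiser's target group. If membership is observed instead, and the groups of each advertiser are disjoint, Theorem~\ref{thm:possible}(ii) shows that no capacity is lost.

\paragraph{Future research directions.}
It is open whether the regret bound of Theorem~\ref{thm:possible} can be obtained by efficient uncoupled algorithms. It is also open whether one algorithm can have regret $\tilde O(T^{1/2})$ against stochastic bids and $\tilde O(T^{2/3})$ against copies of itself.

\appendix
\section{Omitted proofs}\label{app}

\subsection{Proofs omitted from Section~\ref{sec:second}}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
Condition on the history before a stage. Drop the index $s$, and number the rounds of the stage $j=1,2,\dots$. Put
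\[
h_j(\lambda)=-\ip{g_j}{\lambda}+\|\lambda-a\|^2/(2\gamma),\qquad H_r=\textstyle\sum_{j\le r}h_j.
\]
Then $\lambda_1=a$, and $\lambda_{r+1}$ minimizes the $(r/\gamma)$-strongly convex function $H_r$ over $\R^M_{\ge0}$.

Since $\|\lambda_j-a\|\le\gamma G$, we have $\|\nabla h_j(\lambda_j)\|\le2G$. As $\lambda_j$ minimizes $H_{j-1}$, every $\lambda\ge0$ satisfies
\[
H_j(\lambda)-H_j(\lambda_j)\ge\ip{\nabla h_j(\lambda_j)}{\lambda-\lambda_j}+\frac{j}{2\gamma}\|\lambda-\lambda_j\|^2\ge-\frac{2\gamma G^2}{j}.
\]
Therefore,
\begin{equation}\label{eq:ftl}
\sum_{j\le r}h_j(\lambda_j)-H_r(\lambda_{r+1})=\sum_{j\le r}\big(H_j(\lambda_j)-H_j(\lambda_{j+1})\big)\le2\gamma G^2(1+\ln T).
\end{equation}

Let $d_j=\lambda_j-z$, and let $\zeta_j$ be $g_j$ minus its conditional mean. The conditional mean of $-g_j$ is a subgradient of $D$ at $\lambda_j$. Also, $z$ minimizes the $(1/\gamma)$-strongly convex function $D+\|\cdot-a\|^2/(2\gamma)$. Hence
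\[
h_j(\lambda_j)-h_j(z)\ge\|d_j\|^2/(2\gamma)-\ip{\zeta_j}{d_j}.
\]
Combining this with~\eqref{eq:ftl} gives
\[
\frac{r}{2\gamma}\|\lambda_{r+1}-z\|^2\le H_r(z)-H_r(\lambda_{r+1})\le2\gamma G^2(1+\ln T)+Y_r,
\]
where $Y_r=\sum_{j\le r}\big(\ip{\zeta_j}{d_j}-\|d_j\|^2/(2\gamma)\big)$.

Since $|\ip{g_j}{d_j}|\le G\|d_j\|$, Hoeffding's lemma shows that $\exp(Y_r/(\gamma G^2))$ is a supermartingale. By Ville's inequality, $Y_r\le\gamma G^2\ln(T/\delta)$ for all $r$, except with probability $\delta/T$. This gives $r\|\lambda_{r+1}-z\|^2\le\gamma^2\Gamma^2$. A union bound over the stages completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:settle}]
Put $a_{S+1}=\bar\lambda$. Every stage has at least $\tau$ rounds, so
\[
\|a_{s+1}-z_s\|\le\gamma_s\Gamma/\sqrt\tau=2^{-s}\Gamma.
\]
We use the standard facts that $\prox_\gamma$ and $\mathrm{id}-\prox_\gamma$ are nonexpansive, and that $\prox_\gamma$ fixes $\lambda^*$~\cite{rock}. They give $\|z_s-\lambda^*\|\le\|a_s-\lambda^*\|$. Thus all the points $a_s$ and $z_s$ lie within $1/\rho+2\Gamma\le K$ of $\lambda^*$. In particular, $\|\bar\lambda\|\le2K$.

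Let $\Delta_s=(a_s-z_s)/\gamma_s$. This is a subgradient at $z_s$ of $D$ plus the indicator of $\R^M_{\ge0}$. So for every $\gamma>0$ we have $z_s=\prox_\gamma(z_s+\gamma\Delta_s)$, and hence $\|z_s-\prox_\gamma(z_s)\|\le\gamma\|\Delta_s\|$. It follows that
\[
\gamma_{s+1}\|\Delta_{s+1}\|\le\|z_s-\prox_{\gamma_{s+1}}(z_s)\|+\|a_{s+1}-z_s\|\le\gamma_{s+1}\big(\|\Delta_s\|+2\Gamma/\sqrt\tau\big).
\]
Also, $\|\Delta_0\|\le\|\lambda^*\|/\gamma_0\le1/(\rho\sqrt\tau)$. Since $\gamma_S=1$, we obtain $\|\bar\lambda-a_S\|\le\|\Delta_S\|+\Gamma/\sqrt\tau\le K/\sqrt\tau$.

Finally, compare both $\lambda_t$ and $\bar\lambda$ with $z_s$. By Lemma~\ref{lem:stage}, a stage $s<S$ contributes at most $2K\tau+2\gamma_s\Gamma\sqrt\tau$ to $\sum_t\|\lambda_t-\bar\lambda\|$. The last stage contributes at most $K+3\Gamma\sqrt T$. The total is $O(KS\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
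Work on the event of Lemma~\ref{lem:stage}. Let $\bar g$ be the average of $g_t$ over the last stage, so that $\bar\lambda=[a_S+\bar g]^+$. Then $\bar g\le\bar\lambda-a_S$ in every coordinate, with equality wherever $\bar\lambda$ is positive. By Lemma~\ref{lem:settle} and $GS\le K$,
\[
V_i^T\le2S\tau+\frac{TK}{\sqrt\tau}=O(KT^{2/3}),\qquad
-\Big\langle\bar\lambda_i,\sum_t g_{t,i}\Big\rangle\le2K\Big(GS\tau+\frac{TK}{\sqrt\tau}\Big)=O(K^2T^{2/3}).
\]
The second bound also holds for $-\ip{\bar\lambda}{\sum_t g_t}$.

Advertiser $i$ wins if $v_{t,i}+\ip{\lambda_{t,i}}{w_{t,i}}>p_{t,i}$, and loses if the reverse strict inequality holds. So every bid $b$ satisfies
\[
u^{\bar\lambda}_{t,i}(b)-u^{\bar\lambda}_{t,i}(b_{t,i})\le|\ip{\bar\lambda_i-\lambda_{t,i}}{w_{t,i}}|\le\sqrt M\,\|\lambda_t-\bar\lambda\|.
\]
These terms sum to $O(\sqrt MKS\tau)=O(K^2T^{2/3})$. Inequality~\eqref{eq:weak} now gives the regret bound.

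For the welfare, let $(y_t)_t$ meet all the constraints. The realized allocation maximizes $\sum_i(v_{t,i}+\ip{\lambda_{t,i}}{w_{t,i}}-\beta_t)y_i$ in every round. Hence the welfare of $(y_t)_t$ exceeds the realized one by at most
\[
\sum_{t,i}\ip{\lambda_{t,i}}{w_{t,i}}(x_{t,i}-y_{t,i})\le-\Big\langle\bar\lambda,\sum_t g_t\Big\rangle+2\sqrt M\sum_t\|\lambda_t-\bar\lambda\|\le O(K^2T^{2/3}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All values are $0$, and $q_i=1/12$. In each round, a uniformly random pair of advertisers has weight $1$, and the third does not take part. Independently, the impression is \emph{cheap} ($\beta=1/2$) with probability $\sigma$, and has $\beta=1$ otherwise. Let $\varepsilon=T^{-1/3}$. The \emph{scarce} market has $\sigma=1/4-\varepsilon$, and the \emph{abundant} one has $\sigma=1/4+\varepsilon$. Splitting each impression equally within the pair shows that both are $(1,1/4)$-feasible. For large $T$, each of the six types has probability at least $1/15$.

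Let $R=cT^{2/3}$ with $c=10^{-7}$, and consider a run with $\Err^T\le R$. We use a constant number of martingales with bounded increments. By the Azuma--Hoeffding inequality, all of them are $o(R)$ with probability $1-o(1)$, and we assume this.

\emph{Step 1: hindsight multipliers.}
Let $X_i$ be the number of wins of $i$. Let $\lambda_i\ge1/2$ be the $\lceil T/12\rceil$-th smallest price $p_{t,i}$ over the rounds in which $i$ takes part. A mixture of a bid just below $\lambda_i$ and a bid just above it buys exactly the $T/12$ cheapest of these impressions. Comparing with this mixture gives
\[
R\ge\sum_t\ell_{t,i}+\lambda_i\Big(X_i-\frac T{12}\Big),\qquad
\ell_{t,i}=[\lambda_iw_{t,i}-p_{t,i}]^+-(\lambda_iw_{t,i}-p_{t,i})x_{t,i}\ge0.
\]
Thus $X_i\le T/12+2R$, and at most $T/4+6R$ impressions are sold. Advertiser $i$ takes part in $2T/3-o(T)$ rounds or more, and its price is at most $1$ in the unsold ones. So $\lambda_i\le1$. Since $X_i\ge T/12-R$, we obtain
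\begin{equation}\label{eq:smallloss}
\textstyle\sum_{t,i}\ell_{t,i}\le6R,\qquad|X_i-T/12|\le2R.
\end{equation}

\emph{Step 2: clean rounds.}
Let $\eta=1/100$, and round each $\lambda_i$ to the nearest multiple $\mu_i$ of $\eta$. There are only constantly many possible vectors $\mu$. Call an outcome a \emph{mistake} if some winner $i$ has $p_{t,i}>\mu_i+2\eta$, or some participant $i$ who does not win has $p_{t,i}<\mu_i-2\eta$. A mistake adds at least $\eta$ to the sum in~\eqref{eq:smallloss}.

Call a round \emph{clean} if its policies make no mistake on any of the six types. For each fixed $\mu$, this is determined before the type is drawn. Any other round has a mistake with probability at least $1/15$. So the number $U$ of rounds that are not clean satisfies
\[
U\le90R/\eta+o(R)\le10^{-3}T^{2/3}.
\]

In each round, rank the advertisers as top, middle and bottom by their bid on weight $1$, with ties broken as in the auction. Let $c_t$ be the maximum of $1/2$ and the middle bid. On a cheap impression, $c_t$ is the price of either the top or the bottom advertiser when paired with the middle one. In those pairs, the bottom one never wins, and the top one wins whenever $c_t>1/2$. Hence, in a clean round,
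\begin{equation}\label{eq:median}
\mu_{\mathrm{bottom}}-2\eta\le c_t\le\mu_{\mathrm{top}}+2\eta.
\end{equation}

\emph{Step 3: the multipliers identify the market.}
Sort the $\mu_i$ as $\mu_{(1)}\le\mu_{(2)}\le\mu_{(3)}$, and put $\mu_{(0)}=1/2$ and $\mu_{(4)}=1$. Suppose that $\mu_{(j+1)}-\mu_{(j)}>4\eta$ for some $j\in\{0,1,2,3\}$. Let $A$ contain the $j$ advertisers with the lowest $\mu_i$, and let $B$ contain the others. In a clean round:
\begin{itemize}
\item members of $A$ never win when $\beta=1$;
\item every cheap impression whose pair includes a member of $B$ is sold;
\item if the top advertiser is in $A$, then so is the bottom one, by~\eqref{eq:median}.
\end{itemize}
The top, middle and bottom advertisers rank first in $2$, $1$ and $0$ of the three pairs. So members of $A$ rank first in at most $|A|$ pairs, and members of $B$ in at least $|B|$. Summing the conditional probabilities of winning gives
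\[
\sum_{i\in A}X_i\le\frac{|A|\sigma T}{3}+U+o(R),\qquad\sum_{i\in B}X_i\ge\frac{|B|\sigma T}{3}-U-o(R).
\]
Since $\varepsilon T=T^{2/3}$, the bounds~\eqref{eq:smallloss} force $A=\emptyset$ in the scarce market and $B=\emptyset$ in the abundant one. Thus all $\mu_i\ge1-12\eta$ in the former, and all $\mu_i\le1/2+12\eta$ in the latter. By~\eqref{eq:median}, every clean round has $c_t>3/4$ in the scarce market and $c_t<3/4$ in the abundant one.

\emph{Step 4: this happens too early.}
Let $T_0=\lfloor T^{2/3}/200\rfloor$, so that $T_0>2U$. Guess that the market is scarce if and only if $c_t>3/4$ in most of the first $T_0$ rounds. Suppose that $\Err^T\le R$ has probability at least $3/4$ in both markets. Then the guess is correct with probability $3/4-o(1)$ in both. So the two laws of the first $T_0$ types are at total variation distance at least $1/2-o(1)$. However, their Kullback--Leibler divergence is at most $25\varepsilon^2T_0\le1/8$. By Pinsker's inequality the distance is at most $1/4$, a contradiction.
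\end{proof}

\subsection{Proofs omitted from Section~\ref{sec:first}}

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
\emph{The market.}
Let $\kappa'=(\kappa+1-1/e)/2$, and set
\[
\gamma=\frac{\kappa'-(1-1/e)}{17},\qquad h=\gamma^2,\qquad n=\lceil h^{-2}\rceil,\qquad\varepsilon=\frac h{3n}.
\]
All values are $0$, and every target is $q=\kappa'/n$. In each round, draw $r$ uniformly from $[0,1]$. If $r\le1/e$, let $\omega=0$. Otherwise, let $\omega$ be the least multiple of $\gamma$ that is at least $1-1/(er)+3\gamma$. Then $\omega<1$ and $\E\omega\le1-2/e+4\gamma$.

An independent, uniformly random advertiser is \emph{strong} and has weight $1$. All the others have weight $\omega$, and $\beta=\omega$. Giving a fraction $\kappa$ of each impression to the strong advertiser shows that the market is $(\kappa,(\kappa-\kappa')/n)$-feasible.

Let $F$ be the distribution function of $\omega$. We claim that
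\begin{equation}\label{eq:flat}
[a-b]^+F(b+h)\le a/e\qquad\text{for all }a\in[0,1+2\gamma]\text{ and }b\ge0.
\end{equation}
This is clear if $F(b+h)=1/e$. If $F(b+h)=r_0>1/e$, the definition of $\omega$ gives $b\ge1-1/(er_0)+2\gamma\ge a(1-1/(er_0))$, which rearranges to~\eqref{eq:flat}.

\emph{Concentration.}
Let $b^*_{t,i}$ be the bid that $i$ would submit in round $t$ if it were strong. It is determined before $\theta_t$ is drawn. By~\eqref{eq:flat} and the Azuma--Hoeffding inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:conc}
\frac1T\sum_t\Big[a-\frac{b^*_{t,i}}L\Big]^+\mathbf 1\Big[i\text{ is strong and }\omega_t\le\frac{b^*_{t,i}}L+h\Big]\le\frac a{en}+o(1)
\end{equation}
simultaneously for all $i$, all $a\in[0,1+2\gamma]$, and all powers $L\in[1,3^T]$ of $1+h$. The union bound is over $O(T)$ values of $L$ and a $1/T$-net of values of $a$. We also assume that the empirical distribution of the types is within $o(1)$ of the true one. Suppose, for a contradiction, that $\Err^T\le\varepsilon T$ on such a run.

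\emph{Hindsight multipliers.}
Let $X_i=\frac1T\sum_tw_{t,i}x_{t,i}$, and let $P_i$ be the average payment of $i$. The policy that bids $2^T+1$ whenever it takes part exceeds the target by a constant margin. By strong duality for mixtures, there is $\lambda_i\ge0$ with
\[
\OPT_i/T=U_i-\lambda_iq,\qquad\text{where }U_i=\sup_\pi\frac1T\sum_tu^\lambda_{t,i}(\pi).
\]
Since $\OPT_i\le0$, the same policy shows that $\lambda_i=O(2^T)$. The bounds on regret and violation give, in turn,
\begin{equation}\label{eq:U}
U_i\le\lambda_iq-P_i+\varepsilon\le\lambda_iX_i-P_i+\varepsilon(1+\lambda_i).
\end{equation}
A strong advertiser is alone when $\omega=0$, so an arbitrarily small positive bid yields
\begin{equation}\label{eq:alone}
U_i\ge\lambda_i\big(1/(en)-o(1)\big).
\end{equation}
Let $L$ be the largest power of $1+h$ not exceeding $\max\{1,\lambda_1,\dots,\lambda_n\}$. Then $L\ge1$, and $\lambda_i\le(1+h)L$ for all $i$.

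\emph{Few impressions are underpriced.}
Call a round \emph{underpriced} if the reserve and all the bids are below $L(\omega_t-h)$. Let $\phi$ be the fraction of such rounds. If $L=1$, then $\phi=0$. Otherwise, some $j$ has $\lambda_j\ge L$. Consider the policy that bids $L(w-h)$ on each weight $w\in(0,1)$, and $0$ otherwise. It wins every underpriced round in which $j$ is not strong, and each of its wins has Lagrangian utility at least $Lh$. By~\eqref{eq:U},
\[
Lh\big(\phi-1/n-o(1)\big)\le\lambda_jq+\varepsilon\le2L/n+\varepsilon.
\]
So in both cases $\phi\le4h$ for large $T$.

\emph{Strong advertisers rarely win.}
Let $W$ be the fraction of rounds won by the strong advertiser. Write $Q=\frac1L\sum_i(\lambda_iX_i-P_i)+\gamma W$ as an average over the rounds. An underpriced round contributes at most $2$. In any other round with a winner, the winning bid is at least $L(\omega_t-h)$, and there are two cases.
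\begin{itemize}
\item If the winner is not strong, the contribution is at most $(1+h)\omega_t-(\omega_t-h)\le2h$.
\item If the winner $i$ is strong, then $\omega_t\le b^*_{t,i}/L+h$. The contribution is $a_i-b^*_{t,i}/L$, where $a_i=\lambda_i/L+\gamma\le1+2\gamma$.
\end{itemize}
Bound $Q$ from above by~\eqref{eq:conc}, and from below by~\eqref{eq:U} and~\eqref{eq:alone}. This gives
\[
\sum_i\frac{\lambda_i}{enL}-3n\varepsilon+\gamma W-o(1)\le Q\le10h+\sum_i\frac{\lambda_i}{enL}+\frac\gamma e+o(1).
\]
Hence $W\le1/e+11\gamma+o(1)$. It follows that
\[
\sum_iX_i\le W+\frac1T\sum_t\omega_t\le1-\frac1e+15\gamma+o(1).
\]
But the violation bound requires $\sum_iX_i\ge\kappa'-n\varepsilon\ge1-1/e+16\gamma$, a contradiction.
\end{proof}

The two remaining proofs use the smoothness inequality of~\cite{st}, which we derive with a reserve price.

\begin{lemma}\label{lem:smooth}
Fix one first-price auction with bids $b_i$, allocation $x$, and values $\tilde v_i\ge0$. Let $Z$ have density $1/(1-z)$ on $[0,1-1/e]$. Then
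\[
\sum_i\E_Z\big[(1-Z)\tilde v_i\,x_i(Z\tilde v_i)\big]\ge(1-1/e)\max_i\tilde v_i-1-\sum_ib_ix_i.
\]
If $Z$ is rounded up to a multiple of $1/J$, the same holds with coefficient $1-1/e-1/J$.
\end{lemma}

\begin{proof}
All the terms on the left are nonnegative. The bid $Z\tilde v_i$ wins when it exceeds the price $p_i$, so by integration the term of $i$ is at least $(1-1/e)\tilde v_i-p_i$. Rounding lowers it by at most $\tilde v_i/J$. Keep only the term with the largest value, and use $p_i\le1+\sum_jb_jx_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:possible}]
\emph{The algorithm.}
We may assume that $T$ is large. Everybody bids $0$ for $\lceil T^{2/3}\rceil$ rounds. With probability at least $1-1/(2T)$, the empirical distribution of the types is then within $\tilde O(T^{-1/3})$ of the true one in total variation. In that case the empirical market satisfies (i) or (ii) with margin $\rho/2$. Expectations and probabilities below refer to this market, unless stated otherwise.

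Let $\Lambda=\ln T$. A \emph{grid policy} bids multiples of $1/T$ in $[0,\Lambda+2]$. Consider the following finite game. A dual player picks $\lambda$ among $0$ and $\Lambda$ times the standard basis vectors of $\R^M$, and receives $\ip{\lambda}{\E g}$. Advertiser $i$ picks a grid policy that bids $0$ on unseen signals, and receives $\E u_i^\lambda$. The advertisers compute a mixed Nash equilibrium and sample their policies from it in each remaining round.

Write $\lambda$ for the mean of the dual strategy, $\hat g$ for the expected constraint vector at the equilibrium, and $\tilde v_i=v_i+\ip{\lambda_i}{w_i}$. Since the dual player best responds,
\begin{equation}\label{eq:dualbr}
\ip{\lambda}{\hat g}=\Lambda\max_k[\hat g_k]^+,\qquad\text{and}\qquad\lambda_k>0\ \Rightarrow\ \hat g_k\ge0.
\end{equation}
Any bid $b$ can be moved to the grid at a loss of at most $1/T$ in Lagrangian utility: round it up if $b<\tilde v_i$, and replace it with $0$ otherwise. We next bound $\|\lambda\|_1$ independently of $T$.

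\emph{Case (i).}
No advertiser gains more than $1/T$ by bidding $Z[\tilde v_i]^+$. Sum over the advertisers, apply Lemma~\ref{lem:smooth}, and cancel the payments. With $y$ as in Definition~\ref{def:load}, we get
\[
\E\sum_i\tilde v_ix_i\ge(1-1/e)\,\E\max_i[\tilde v_i]^+-2\ge\E\sum_i\tilde v_iy_i-2\ge\ip{\lambda}{q}+\frac\rho2\|\lambda\|_1-2.
\]
Therefore $0\le\ip{\lambda}{\hat g}=\ip{\lambda}{q}-\E\sum_i(\tilde v_i-v_i)x_i\le3-\frac\rho2\|\lambda\|_1$. Hence $\|\lambda\|_1\le6/\rho$.

\emph{Case (ii).}
Let $\alpha=\rho/10$. Suppose that some coordinate of $\lambda$ equals $H\ge2/\alpha$ and that none lies in $[\alpha H/2,H)$. Let $C=\{k:\lambda_k\ge H\}$. Call an advertiser \emph{urgent} on an impression if its weight vector is the basis vector of a constraint in $C$. Let $N$ be the event that some advertiser is urgent but no urgent advertiser wins.

By feasibility, some advertiser is urgent with probability at least $\sum_{k\in C}q_k+\rho/2$. By~\eqref{eq:dualbr}, an urgent advertiser wins with probability at most $\sum_{k\in C}q_k$. So $\Pr(N)\ge\rho/2$.

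Choose a grid bid $b\in[\alpha H,2\alpha H]$, so that $b\ge2$. An advertiser who is not urgent has $\tilde v_i<1+\alpha H/2\le b$. At equilibrium, almost surely no advertiser $i$ wins with a bid above $\tilde v_i$. So on $N$ the reserve and all the bids are below $b$.

For each advertiser, consider the deviation that raises its bid to at least $b$ whenever it is urgent. This costs at most $b$ on each of its previous wins, and gains at least $H-b$ on each new one. None of these deviations is profitable. Summing over the advertisers gives $(H-b)\Pr(N)\le b$. Thus $\Pr(N)\le2\alpha/(1-2\alpha)\le\rho/4$, a contradiction.

So every coordinate $H\ge2/\alpha$ has a smaller one that is at least $\alpha H/2$. It follows that $\|\lambda\|_\infty\le(2/\alpha)^M$.

\emph{Conclusion.}
In both cases $\|\lambda\|_1<\Lambda$ for large $T$. By~\eqref{eq:dualbr}, this implies $\hat g\le0$ and $\ip{\lambda_i}{\hat g_i}=0$ for every $i$.

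Now return to the true market. The number of grid policies is polynomial in $T$, and their utilities are $O(\Lambda)$ in absolute value. Apply Hoeffding's inequality, add the estimation error, and add $O(\Lambda)$ for each initial round. Outside a further event of probability $1/(2T)$, each of
\[
\sum_tg_t,\qquad\sum_tu^\lambda_{t,i}(b_{t,i}),\qquad\sum_tu^\lambda_{t,i}(\pi)\quad\text{for every grid policy }\pi
\]
is within $\tilde O(T^{2/3})$ of $T$ times its expectation at the empirical equilibrium. This bounds the violation. Since every advertiser best responds at that equilibrium, it also bounds both terms of~\eqref{eq:weak}.
\end{proof}

\subsection{Proof omitted from Section~\ref{sec:uncoupled}}

\begin{proof}[Proof of Theorem~\ref{thm:blackbox}]
Let $\Lambda=C\big(1/\rho+n\sqrt M+\sqrt{M\ln(T/\delta)}\big)$ for a large absolute constant $C$. We show that $\|\lambda_t\|\le\Lambda$ for all $t\le T+1$. This suffices, because the update gives $\sum_tg_t\le\mathcal E\lambda_{T+1}$.

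With $y$ as in Definition~\ref{def:load}, put $g^\circ_{t,i}=q_i-w_{t,i}y_i(\theta_t)$. Apply the Azuma--Hoeffding inequality to the process stopped when $\|\lambda_t\|$ first exceeds $\Lambda$. With probability at least $1-\delta$, every interval $I$ before that time satisfies
\[
\sum_{t\in I}\ip{\lambda_t}{g_t^\circ}\le-\rho\sum_{t\in I}\|\lambda_t\|_1+O\big(\Lambda\sqrt{MT\ln(T/\delta)}\big).
\]
On such an interval, Condition~\ref{cond:rm} and Lemma~\ref{lem:smooth} give
\[
\sum_{t\in I}\sum_i\tilde v_{t,i}x_{t,i}\ge\sum_{t\in I}\sum_i\tilde v_{t,i}y_i(\theta_t)-|I|-n\mathcal E(1+\sqrt M\Lambda).
\]
Every advertiser has $\tilde v_{t,i}\ge\ip{\lambda_{t,i}}{w_{t,i}}$. A winner has $\tilde v_{t,i}>0$, and hence $\tilde v_{t,i}\le1+\ip{\lambda_{t,i}}{w_{t,i}}$. Therefore,
\[
\sum_{t\in I}\ip{\lambda_t}{g_t}\le\sum_{t\in I}\big(\ip{\lambda_t}{g^\circ_t}+2\big)+n\mathcal E(1+\sqrt M\Lambda).
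\]

Suppose that $t_2$ is the first round with $\|\lambda_{t_2+1}\|>\Lambda$. Let $t_1\le t_2$ be the last round with $\|\lambda_{t_1}\|\le3/\rho$. Since $G^2\le2\mathcal E$, the update satisfies $\frac{\mathcal E}2(\|\lambda_{t+1}\|^2-\|\lambda_t\|^2)\le\ip{\lambda_t}{g_t}+1$. Sum this over $I=[t_1,t_2]$. Using $\rho\|\lambda_t\|_1\ge3$ for $t_1<t\le t_2$, and $\mathcal E\ge\sqrt T$, we obtain
\[
\Lambda^2\le9/\rho^2+6+2n+O\Big(\Lambda\big(n\sqrt M+\sqrt{M\ln(T/\delta)}\big)\Big).
\]
This is false when $C$ is large enough.
\end{proof}

\end{document}
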